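# One Lemma for Random Kitchen Sinks: A shorter proof of the Rahimi–Recht bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An old joke takes place at a kitchen sink:

> *Asked to boil water in an empty kettle, a mathematician fills it and puts it on the stove. Handed a full kettle the next day, she pours it out. "This reduces the problem to the previous one," she explains.*

Rahimi and Recht bounded the risk of a weighted sum of random features by treating its approximation error and its estimation error with separate arguments. We reduce both to one deviation inequality and prove that inequality from scratch. The proof needs no bounded differences inequality, ghost sample, contraction theorem, or Hilbert space. The only inequalities it imports are Jensen's, Markov's, and $\cosh\lambda\le e^{\lambda^2/2}$.

## 1 Introduction

In 2008, Rahimi and Recht [1] showed that little is lost when the first layer of a shallow network is sampled instead of trained. Their proof is brief because it rests on a general risk bound of Bartlett and Mendelson [2]. Written out in full, it uses McDiarmid's inequality [3] twice, symmetrization, the contraction principle [4], and two second-moment calculations. This paper proves the same theorem without those steps. Its technical contribution is a few-line argument (Lemma 4) that replaces a centered Lipschitz loss directly by a linear term with a random sign. The replacement takes place inside an exponential moment, so no separate concentration argument is needed.

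Let $\{x_i,y_i\}_{i=1\ldots m}$ be drawn iid from a distribution $P$ on $\mathcal X\times\{\pm1\}$. Given a loss $c$, the empirical and true risks of $f:\mathcal X\to\mathbb R$ are

$$\mathbf R_{emp}[f]\equiv\frac1m\sum_{i=1}^m c(f(x_i),y_i),\qquad \mathbf R[f]\equiv\mathop{\mathbb E}_{(x,y)\sim P}c(f(x),y).$$

Predictors are built from features $\phi(x;w)$ with parameters $w\in\Omega$. All given functions are assumed jointly measurable. The procedure of [1] is the following.

---

**Algorithm 1** Random Kitchen Sinks.

**Input:** The dataset, a feature function $\phi$, a probability density $p$ on $\Omega$, an integer $K\ge1$, and a scalar $C>0$.

Sample $w_1,\dots,w_K$ iid from $p$, independently of the data.

**Output:** A function $\hat f=\sum_{k=1}^K\alpha_k\phi(\cdot\,;w_k)$ whose weights minimize $\mathbf R_{emp}$ subject to $\|\alpha\|_\infty\le C/K$.

---

**Theorem 1** (Main result; Rahimi and Recht). *Suppose that $|\phi|\le1$ and that $c$ is $L$-Lipschitz in its first argument, with $L>0$. Let*

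$$\mathcal F_p\equiv\left\{f(x)=\int_\Omega\alpha(w)\phi(x;w)\,dw\;\middle|\;|\alpha(w)|\le Cp(w)\right\}.$$

*For $0<\delta<1/2$, with probability at least $1-2\delta$ over the data and the parameters, the output of Algorithm 1 satisfies*

$$\mathbf R[\hat f]-\min_{f\in\mathcal F_p}\mathbf R[f]\le\left(\frac8{\sqrt m}+\frac4{\sqrt K}\right)LC\sqrt{\log\tfrac1\delta}.\tag{1}$$

This contains the full statement in [1], which is vacuous for $\delta\ge1/2$. The $L$-Lipschitz margin losses $c(yy')$ considered there satisfy our hypothesis because the labels are $\pm1$. The loss need not be convex or smooth.

The proof occupies Section 2 and the Appendix. Section 3 compares it with earlier arguments.

## 2 Proof of the Main Theorem

Algorithm 1 minimizes the empirical risk over

$$\hat{\mathcal F}_w\equiv\left\{\sum_{k=1}^K\alpha_k\phi(\cdot\,;w_k)\;\middle|\;|\alpha_k|\le\frac CK\right\}.$$

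As in [1], we pass from $f^*\in\mathcal F_p$ to $\hat f$ through an intermediate function $\tilde f\in\hat{\mathcal F}_w$. This incurs two errors:

1. The approximation error $\mathbf R[\tilde f]-\mathbf R[f^*]$, due to sampling the parameters (Lemma 2).
2. The estimation error $\mathbf R[\hat f]-\mathbf R[\tilde f]$, due to sampling the data (Lemma 3).

The next lemma bounds both. Throughout, $\epsilon_n\equiv\sqrt{\frac8n\log\frac2\delta}$.

**Lemma 1.** *Let $\nu$ be a probability measure on $\mathcal V$, let $\psi:\mathcal Z\times\mathcal V\to[-1,1]$, and put*

$$\mathcal G\equiv\left\{g(z)=\int a(v)\psi(z,v)\,d\nu(v)\;\middle|\;|a|\le1\right\}.$$

*For each $z\in\mathcal Z$, let $\ell_z:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\ell_z(0)=0$. If $z,z_1,\dots,z_n$ are iid in $\mathcal Z$, then with probability at least $1-\delta$,*

$$D\equiv\sup_{g\in\mathcal G}\left[\mathbb E\,\ell_z(g(z))-\frac1n\sum_{i=1}^n\ell_{z_i}(g(z_i))\right]\le\epsilon_n.\tag{2}$$

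The proof exchanges the $n$ summands for linear ones, one at a time. Lemma 4 of the Appendix performs a single exchange.

*Proof.* Put $\mu(g)=\mathbb E\,\ell_z(g(z))$ and $\xi(g,z)=\frac12\big(\mu(g)-\ell_z(g(z))\big)$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the $z_i$. For $\lambda>0$ and $0\le j\le n$, define

$$H_j\equiv\mathbb E\exp\Big(\lambda\sup_g\Big[\sum_{i\le j}\sigma_ig(z_i)+\sum_{i>j}\xi(g,z_i)\Big]\Big).$$

The sums in $H_{j-1}$ and $H_j$ differ only in their $j$th term. Condition on $(z_i,\sigma_i)_{i\ne j}$ and apply Lemma 4, with $u(g)$ the sum of the other terms. This gives $H_{j-1}\le H_j$, and hence $\mathbb E\,e^{\lambda nD/2}=H_0\le H_n$.

Let $S(v)=\sum_i\sigma_i\psi(z_i,v)$. Every $g\in\mathcal G$ satisfies $\sum_i\sigma_ig(z_i)=\int aS\,d\nu\le\int|S|\,d\nu$. Using Jensen's inequality and then averaging over the signs,

$$H_n\le\int\mathbb E\,e^{\lambda|S(v)|}\,d\nu(v)\le\int\mathbb E\big[e^{\lambda S(v)}+e^{-\lambda S(v)}\big]\,d\nu(v)\le2\cosh^n\lambda\le2e^{n\lambda^2/2}.$$

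By Markov's inequality, $\Pr[D>2\lambda]\le e^{-n\lambda^2}H_0\le2e^{-n\lambda^2/2}$. Take $\lambda=\epsilon_n/2$. $\square$

Fix $f^*\in\mathcal F_p$ with weight function $\alpha$. Let $\beta=\alpha/(Cp)$, with $\beta=0$ where $p=0$. Then $|\beta|\le1$ and $f^*(x)=C\,\mathbb E_{w\sim p}\,\beta(w)\phi(x;w)$. The intermediate function is the sample average

$$\tilde f\equiv\frac CK\sum_{k=1}^K\beta(w_k)\phi(\cdot\,;w_k)\in\hat{\mathcal F}_w.$$

In the first use of Lemma 1, the parameters are sampled and the inputs are integrated out.

**Lemma 2** (Approximation error). *With probability at least $1-\delta$ over $w_1,\dots,w_K$,*

$$\mathbf R[\tilde f]-\mathbf R[f^*]\le LC\epsilon_K.$$

*Proof.* In Lemma 1, take $z=w$ and $v=x$, with $\nu$ the law of $x$, $\psi(w,x)=\beta(w)\phi(x;w)$, and $\ell_z(t)=t$. By Fubini's theorem,

$$D=\sup_{|a|\le1}\frac1C\int a\,(f^*-\tilde f)\,d\nu=\frac1C\int|f^*-\tilde f|\,d\nu.$$

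Since $c$ is $L$-Lipschitz, $\mathbf R[\tilde f]-\mathbf R[f^*]\le LC\,D$. $\square$

In the second use, the roles are reversed.

**Lemma 3** (Estimation error). *For any fixed $w_1,\dots,w_K$, with probability at least $1-\delta$ over the data,*

$$\mathbf R[\hat f]-\mathbf R[\tilde f]\le2LC\epsilon_m.$$

*Proof.* In Lemma 1, take $z=(x,y)$, with $\nu$ uniform on $\{1,\dots,K\}$, $\psi(z,k)=\phi(x;w_k)$, and

$$\ell_z(t)=\frac{c(\tilde f(x)+2Ct,\,y)-c(\tilde f(x),\,y)}{2LC}.$$

The weights of $g=(\hat f-\tilde f)/(2C)$ are at most $1/K$ in absolute value, so $g\in\mathcal G$. Evaluating the bracket in (2) at this $g$ gives

$$\big(\mathbf R[\hat f]-\mathbf R[\tilde f]\big)-\big(\mathbf R_{emp}[\hat f]-\mathbf R_{emp}[\tilde f]\big)\le2LC\,D.$$

The claim follows because $\mathbf R_{emp}[\hat f]\le\mathbf R_{emp}[\tilde f]$. $\square$

*Proof of Theorem 1.* Take $f^*$ to minimize $\mathbf R$ over $\mathcal F_p$. The data are independent of the parameters, so the bound of Lemma 3 fails with probability at most $\delta$ over both. With probability at least $1-2\delta$, the bounds of Lemmas 2 and 3 therefore hold together, and their sum is

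$$\mathbf R[\hat f]-\mathbf R[f^*]\le\left(\frac2{\sqrt m}+\frac1{\sqrt K}\right)LC\sqrt{8\log\tfrac2\delta}.$$

Since $\log\frac2\delta\le2\log\frac1\delta$ for $\delta<1/2$, this implies (1). $\square$

## 3 Related Work

The theorem, the split into two errors, and the function $\tilde f$ all come from [1]. Approximating an integral representation by a sample average goes back to Maurey [5]. Later analyses of random features with Lipschitz losses, such as Bach's [6, Section 4.5], still obtain the estimation error from a Rademacher complexity bound.

The simplest complete proof that we know how to assemble from earlier work follows [1] and [2], and uses Meir and Zhang's short proof of contraction [7]. Their argument compares expected suprema. It must be preceded by symmetrization, and then supplemented by a bound on the Rademacher complexity and by McDiarmid's inequality, which in turn rests on a martingale decomposition and Hoeffding's lemma. The approximation error then needs its own variance calculation and a second use of McDiarmid's inequality. Our proof keeps the one-term-at-a-time scheme used to prove contraction in [4, 7, 8], with a single step of comparable length. After that step, only the classical exponential estimate for a sum of random signs remains, and it is carried out once for both errors.

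Avoiding McDiarmid's inequality through exponential moments is also an established technique. Symmetrization and the Ledoux–Talagrand comparison [4, Theorem 4.12 and its proof] hold under convex increasing functions, and Golowich, Rakhlin and Shamir [9] use the exponential case of the comparison. In particular, the inequality $H_0\le H_n$ is not new. The known route to it introduces an independent copy of the sample and then invokes a two-point inequality, which [4] proves by separating cases according to signs. The proof of Lemma 4 does the work of both steps with neither a copy nor cases. We have not seen this argument elsewhere.

Chen, Long and Wu [10] develop a general duality between approximation and estimation for random features, and use it to derive approximation bounds from estimation bounds. Lemma 2 is an elementary instance of that principle. It needs only the identity $\int|h|\,d\nu=\sup_{|a|\le1}\int ah\,d\nu$.

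## 4 Discussion and Conclusions

The short proof has a cost in numerical constants. The factors multiplying the logarithmic terms are larger than those displayed in the proof in [1]. The dependence on $m$, $K$, $L$, $C$ and $\delta$ is exactly that of the theorem stated there. The additive term in $|c(0)|$ from the original proof does not arise, and the loss need not be a function of the margin.

The optimality of $\hat f$ is used only in the last line of the proof of Lemma 3. If a solver returns a member of $\hat{\mathcal F}_w$ whose empirical risk is within $\eta$ of the minimum, then (1) holds with $\eta$ added to its right side.

## A Exchanging a Centered Loss for a Random Sign

**Lemma 4.** *Let $\mathcal G$ be a nonempty countable class of functions $\mathcal Z\to[-1,1]$. Let $z$, $\ell_z$, $\mu$ and $\xi$ be as in Lemma 1 and its proof, and let $\sigma$ be a uniform sign independent of $z$. For every bounded $u:\mathcal G\to\mathbb R$ and every $\lambda>0$,*

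$$\mathbb E\exp\Big(\lambda\sup_g\big[u(g)+\xi(g,z)\big]\Big)\le\mathbb E\exp\Big(\lambda\sup_g\big[u(g)+\sigma g(z)\big]\Big).\tag{3}$$

The idea is that for each $z$, the loss needs to be evaluated at only one point $t$, the same for every $g$.

*Proof.* Define $M=M(z)$ and $t=t(z)$ by the two equations

$$M\pm t=\sup_g\,[u(g)\pm g(z)].$$

The right side of (3) is then $\mathbb E\,e^{\lambda M}\cosh\lambda t$. The two equations also show that every $g$ satisfies

$$u(g)+|g(z)-t|\le M.$$

Put $s=\ell_z(t)$. Then $|s|\le|t|$ and $|\ell_z(g(z))-s|\le|g(z)-t|$, so

$$u(g)+\ell_z(g(z))\le M+s,\qquad u(g)-\ell_z(g(z))\le M-s.$$

Take the expectation of the first inequality and average the result with the second:

$$u(g)+\xi(g,z)\le\tfrac12\,\mathbb E[M+s]+\tfrac12(M-s).$$

This bound does not depend on $g$. By Jensen's inequality, the left side of (3) is therefore at most

$$\tfrac12\,\mathbb E\,e^{\lambda(M+s)}+\tfrac12\,\mathbb E\,e^{\lambda(M-s)}=\mathbb E\,e^{\lambda M}\cosh\lambda s\le\mathbb E\,e^{\lambda M}\cosh\lambda t.\qquad\square$$

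*Measurability.* Countability serves only to make the suprema measurable, and it costs nothing in Lemma 1. A jointly measurable $\psi$ involves only a countably generated $\sigma$-field on $\mathcal V$, and conditioning $a$ on that $\sigma$-field leaves $g$ unchanged. The corresponding space $L^1(\nu)$ is separable, and $\|g-g'\|_\infty\le\|a-a'\|_{L^1(\nu)}$. Thus $\mathcal G$ has a countable uniformly dense subset, and restricting to it changes none of the suprema in the proof of Lemma 1.
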